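\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{X^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BPM}{\textnormal{\textsc{BPM}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Simpler Proof of Ball-Proximal Convergence:\\
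Tangent Halfspaces and Integer Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richt\'arik and Li recently determined how the exact ball-proximal point method behaves on a proper, closed, convex function for every sequence of positive radii. Summable radii give a convergent trajectory. Nonsummable radii give finite termination or, in the absence of a minimizer, escape to infinity with values tending to the infimum.

We give a short, self-contained proof of this theorem. Its hard part is the finite length of bounded self-contracted sequences. We derive this from a rounding lemma: given vectors with pairwise nonnegative inner products, any point of $\R^d$ can be moved by at most $d$ to an integer point without lowering its inner product with any of them. The integer point is given by a formula, which replaces the hemisphere lemmas, spherical nets, and mean widths of earlier proofs. The rest follows from one halfspace inequality and uses no subgradients.

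For constant radius $t$ and initial distance $D_0$ to the solution set, the same lemmas recover their $K$-step objective-gap factor $\exp(-2K^2t^2/D_0^2)$ and their termination bound $O_d(1+D_0/t)$.
\end{abstract}

\noindent\textbf{Keywords:} ball-proximal point method; finite termination; self-contracted sequences; convex cones; integer rounding.

\noindent\textbf{Mathematics Subject Classification (2020):} Primary 90C25; Secondary 52A20, 65K05.

\section{Introduction}\label{sec:intro}

Consider the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}f(x)
\end{equation}
for a convex function $f$ that may be nonsmooth, extended-valued, and unbounded below. Given radii $t_k>0$, the ball-proximal point method (\BPM{}) of \citet[Appendix~A]{Carmon} and \citet{BPM} produces the iterates
\begin{equation}\label{eq:bpm}
 x^{k+1}\in\argmin_{u\in\B(x^k,t_k)}f(u),\tag{\BPM}
\end{equation}
with $\B(x,t)$ the closed Euclidean ball of radius $t$ about $x$. We call step $k$ \emph{terminal} when $x^{k+1}$ solves \eqref{eq:problem}, and \emph{nonterminal} when it does not.

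The general convergence theorem of \citet[Theorem~4.1]{RL} describes this iteration for all radius sequences. We restate it as Theorem~\ref{thm:main} and prove it from two observations. First, after a nonterminal step, every point at least as good as the output lies on or beyond the hyperplane tangent to the ball there. This controls both distances and objective values (Sections~\ref{sec:step} and~\ref{sec:gap}). Second, the direction of each step can be replaced, at no loss, by a short integer vector. Only finitely many such vectors exist, and the steps that share one of them telescope (Section~\ref{sec:convergence}).

\paragraph{Standing assumptions.}
Our hypotheses are those of \citet{RL}. Assumptions~\ref{ass:convex} and~\ref{ass:iteration} are always in force, while Assumption~\ref{ass:attained} applies only where it is named.

\begin{assumption}[Objective]\label{ass:convex}
The dimension satisfies $1\le d<\infty$, and $f:\R^d\to\R\cup\{+\infty\}$ is convex, lower semicontinuous, and finite somewhere.
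\end{assumption}

\begin{assumption}[Existence of a solution]\label{ass:attained}
The set $\X=\argmin f$ contains at least one point.
\end{assumption}

\begin{assumption}[Exact steps]\label{ass:iteration}
The run starts at $x^0\in\dom f$, follows \eqref{eq:bpm} as long as the current point is not a minimizer, and is constant from then on.
\end{assumption}

Each step exists, since a lower semicontinuous function attains its minimum on a compact ball. The values $f(x^k)$ are finite and nonincreasing, since each ball contains its center. Under Assumption~\ref{ass:attained}, put $D_0=\dist(x^0,\X)$ and $\Delta_k=f(x^k)-\min f$, and let $N_t$ be the first index with $x^{N_t}\in\X$ when all radii equal $t$. Table~\ref{tab:overview} sets the two proofs side by side.

\begin{table}[htbp]
\centering
\caption{The ingredients of the two proofs.}\label{tab:overview}
\small\renewcommand{\arraystretch}{1.3}
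\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.19\textwidth}>{\raggedright\arraybackslash}p{.37\textwidth}>{\raggedright\arraybackslash}p{.27\textwidth}l@{}}
\toprule
\textbf{Task}&\textbf{\citet{RL}}&\textbf{This paper}&\textbf{See}\\
\midrule
One step&Relative interiors, subdifferential sum rule, Bregman identity&Convexity along segments&\S\ref{sec:step}\\
Finite length&Minimum-norm point, Carath\'eodory's theorem, spherical net and its size, error estimates, separate case $d=1$&One rounding formula&\S\ref{sec:rounding}\\
Values under summable radii&Monotonicity of subgradient norms along the run&The one-step lemma, applied at the limit point&\S\ref{pf:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Simplifying the BPM theory}

The proof of \citet{RL} passes through nine auxiliary results: their Lemmas~2.1, 4.3, 4.4 and~B.1, Proposition~2.6, and Theorems~2.3, 4.5, 4.6 and~4.8. Ours uses three short lemmas and a corollary, all proved here. The only tool it takes from convex analysis is the projection onto a closed convex set.

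The main saving is in the length bound, for which the simplest earlier proof known to us is that of \citet[Lemmas~4.4 and~B.1]{RL}. Like its predecessors, it first proves a \emph{hemisphere lemma}: some unit vector makes an angle uniformly smaller than $\pi/2$ with every chord from the current point to a later one. This margin then pays for the error of moving the vector into a finite net. We instead round in such a way that the error has a favorable sign on all the chords at once. No margin is needed, so the step direction itself can be rounded, and both the hemisphere lemma and the net disappear. To our knowledge, this route to the length bound is new. It applies to every self-contracted sequence in $\R^d$.

\subsection{Related work}\label{sec:related}

Comparing the output of a ball oracle with a point on the segment to a minimizer is an idea of \citet[Appendix~A]{Carmon}. The full length of nonterminal steps and the decrease of squared distance are due to \citet{BPM}. For nonsummable radii and objectives bounded below, \citet{Babu} prove convergence of the values on Hadamard manifolds, and convergence of the iterates when a minimizer exists. Inexact steps are treated by \citet{Inexact}. The statements of Theorems~\ref{thm:gap} and~\ref{thm:main}, and of Corollary~\ref{cor:budget} in essence, belong to \citet{RL}, as does the use of self-contraction to prove finite termination of \BPM{}.

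Length bounds for steepest-descent curves go back to the mean-width argument of \citet{MP}. \citet{DLS} introduced self-contracted curves. Their finite length in bounded subsets of $\R^d$ was proved by \citet{DDDL}, whose Lemma~3.2 is a hemisphere lemma, and independently by \citet{LMV}. \citet{DDD} use a finite net in place of the integral over directions, and \citet{ST} cover arbitrary norms by a much longer argument. We keep two ideas from this literature: chords to later points have nonnegative inner products, and length can be charged to the progress of linear functionals. Our rounding formula rests on the decomposition of a vector along a cone and its polar \citep{Moreau}.

The optional Proposition~\ref{prop:constant} uses the convolution argument of \citet{RS}. We recall an informal announcement by S.~Bubeck of exponential length bounds for convex gradient flows, including upper bounds of order $4^d$ and smaller, based in part on unpublished work with O.~Angel, T.~Merch\'an Rodr\'iguez, and F.~Nazarov. We cannot supply a reference or compare the arguments, and we claim no priority for that proposition.

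\section{One-step geometry without subgradients}\label{sec:step}

All that we need about a step from $x$ to $u$ can be expressed through the height of a comparison point above $x$ in the direction of motion.

\begin{lemma}[Tangent halfspace]\label{lem:step}
Let $x\in\dom f$ and $t>0$, and let $u$ minimize $f$ over $\B(x,t)$ but not over $\R^d$. Put $h(z)=\ip{u-x}{z-x}/t$. Then $\norm{u-x}=t$, and every $z$ with $f(z)\le f(u)$ satisfies
\begin{align}
 h(z)&\ge t,\label{eq:halfspace}\\
 \norm{x-z}^2-\norm{u-z}^2&=2t\,h(z)-t^2\ge t^2,\label{eq:distance}\\
 f(u)-f(z)&\le\Bigl(1-\frac{t}{h(z)}\Bigr)\bigl(f(x)-f(z)\bigr).\label{eq:value}
\end{align}
\end{lemma}

See Appendix~\ref{pf:step} for the proof. \citet[Section~2.2]{RL} deduce \eqref{eq:halfspace} from a subgradient parallel to the step; here it is proved directly and comes first. Inequality \eqref{eq:value} is the segment comparison of \citet{Carmon}, with the segment from $x$ to $z$ followed past the sphere and up to the tangent hyperplane.

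\section{The objective-gap bound}\label{sec:gap}

The same height appears in \eqref{eq:distance} and \eqref{eq:value}. The first relation limits the sum of the heights along a run, and the second turns small heights into fast progress. This gives the rate of \citet[Theorem~3.4]{RL}.

\begin{theorem}[Objective gap for a constant radius]\label{thm:gap}
Under Assumption~\ref{ass:attained}, suppose that $D_0>0$ and that all radii equal $t$. Write $S=D_0^2/t^2$. Whenever $K\ge1$ and steps $0,\dots,K-1$ are nonterminal, we have $K<S$ and
\begin{equation}\label{eq:gap}
 \frac{\Delta_K}{\Delta_0}\le\Bigl(\frac{S-K}{S+K}\Bigr)^K\le e^{-2K^2/S}.
\end{equation}
Hence any accuracy $\varepsilon\in(0,\Delta_0)$ in the objective gap is reached within
\begin{equation}\label{eq:accuracy}
 \min\Bigl\{\lceil S\rceil,\ \Bigl\lceil\sqrt{\tfrac S2\log(\Delta_0/\varepsilon)}\,\Bigr\rceil\Bigr\}
\end{equation}
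steps.
\end{theorem}

Appendix~\ref{pf:gap} contains the proof. The convergence theorem below does not depend on it.

\section{Convergence and finite termination for all radius sequences}\label{sec:convergence}

We now state the main theorem, and then develop the length bound on which it rests.

\begin{theorem}[Convergence for arbitrary radii]\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:iteration}, the following hold for every sequence of positive radii.
\begin{enumerate}[label=(\roman*)]
\item When $\sum_kt_k<\infty$, we have $\sum_k\norm{x^{k+1}-x^k}<\infty$, the iterates converge to a point $\bar x\in\dom f$, possibly nonoptimal, and $f(x^k)\downarrow f(\bar x)$.
\item When $\sum_kt_k=\infty$ and $\argmin f\ne\varnothing$, some iterate is a minimizer.
\item When $\sum_kt_k=\infty$ and $\argmin f=\varnothing$, we have $\norm{x^k}\to\infty$ and $f(x^k)\downarrow\inf f\in[-\infty,\infty)$.
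\end{enumerate}
Thus nonsummable radii always give $f(x^k)\downarrow\inf f$. Conversely, in each dimension and for each summable radius sequence, this convergence fails for some objective and some starting point.
\end{theorem}

The proof, in Appendix~\ref{pf:main}, obtains (i) by taking $z=\bar x$ in \eqref{eq:value}. Parts (ii) and (iii) are both read off from a single fact: if a run with nonsummable radii never terminates, then no point is at least as good as all of its iterates.

\subsection{Integer rounding and finite length}\label{sec:rounding}

\begin{definition}[Nonobtuse sets and self-contraction]
A set $V\subset\R^d$ is \emph{nonobtuse} if $\ip v{v'}\ge0$ for all $v,v'\in V$. Points $z^0,\dots,z^K$ form a \emph{self-contracted} sequence if, for each $m$, the distance $\norm{z^m-z^k}$ is nonincreasing in $k\in\{0,\dots,m\}$.
\end{definition}

\begin{lemma}[Lossless rounding]\label{lem:round}
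Let $V\subset\R^d$ be nonempty and nonobtuse, and let $a\in\R^d$. There is $w\in\Z^d$ with
\[
 \norm{w-a}\le d,\qquad \ip wv\ge\ip av\quad\text{for all }v\in V.
\]
Namely, if $C$ is the closed convex cone generated by $V$ and $e_1,\dots,e_d$ is the standard basis, one can take the coordinatewise floor
\begin{equation}\label{eq:round}
 \boxed{\,w=\Bigl\lfloor a+\sum_{i=1}^d\Proj_C(e_i)\Bigr\rfloor.}
\end{equation}
\end{lemma}

The reason is that rounding down coordinate $i$ lowers the inner product with $v$ by at most $\max\{v_i,0\}$, while adding $\Proj_C(e_i)$ raises it by at least that much. Details are in Appendix~\ref{pf:round}.

\begin{example}[The shift is needed]
Take $V=\{(-1,1),(-1,-1)\}$ and $a=(\frac14,\frac12)$, so that the two inner products are $\frac14$ and $-\frac34$. Each corner of the square $[0,1]^2$ lowers at least one of them. The projections in \eqref{eq:round} are $0$ and $(-\frac12,\frac12)$, which gives $w=(-1,1)$ and inner products $2$ and $0$.
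\end{example}

We apply the lemma with $a$ the direction of a step and $V$ the set of chords to later points.

\begin{lemma}[Length of a self-contracted sequence]\label{lem:length}
With $M_d=(2d+3)^{d+1}$, every self-contracted sequence $z^0,\dots,z^K$ in $\R^d$ satisfies
\[
 \sum_{k<K}\norm{z^{k+1}-z^k}\le M_d\norm{z^K-z^0}.
\]
\end{lemma}

See Appendix~\ref{pf:length}. By \eqref{eq:distance}, a run of nonterminal steps is self-contracted, so the lemma limits the radii it can use.

\begin{corollary}[Radius budget]\label{cor:budget}
If steps $0,\dots,K-1$ are nonterminal and $f(z)\le f(x^K)$, then
\begin{equation}\label{eq:budget}
 \sum_{k<K}t_k\le2M_d\norm{x^0-z}.
\end{equation}
In particular, under Assumption~\ref{ass:attained} with $D_0>0$ and constant radius $t$,
\begin{equation}\label{eq:count}
 \lceil D_0/t\rceil\le N_t\le\min\bigl\{\lceil D_0^2/t^2\rceil,\ 1+\lfloor2M_dD_0/t\rfloor\bigr\}.
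\end{equation}
\end{corollary}

This is verified in Appendix~\ref{pf:budget}. Only \eqref{eq:budget} enters the proof of Theorem~\ref{thm:main}.

\subsection{The size of the constant}

The value of $M_d$ matters neither for Theorem~\ref{thm:main} nor for the bound $N_t=O_d(1+D_0/t)$. A better value results if we average over real vectors $w$ instead of counting integer ones.

\begin{proposition}[An exponential constant]\label{prop:constant}
Lemma~\ref{lem:length} and Corollary~\ref{cor:budget} remain true with $M_d=2e\,d\,4^d$.
\end{proposition}

We prove this in Appendix~\ref{pf:constant}. For $d\ge2$, the corresponding constant of \citet[Theorem~4.5]{RL} is $4\sqrt d\,(1+4\sqrt d)^d$, which is larger because $2e<4\sqrt d$ and $d\le d^{d/2}$. For $d=1$, their constant is $2$. In that case \eqref{eq:halfspace} forces all nonterminal steps to point the same way, so Corollary~\ref{cor:budget} holds with constant $1$. Their explicit bounds on the radius sum and on $N_t$ are therefore recovered in every dimension.

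\section{Discussion}

The argument separates the roles of the hypotheses. Convexity of $f$ enters the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:step}. Finite dimension enters the length bound only through the $d$ terms of \eqref{eq:round} and the number of short integer vectors. Some dependence on $d$ is unavoidable, by the polyhedral examples of \citet[Theorem~4.11]{RL}; we have not tried to find the optimal one.

Lemma~\ref{lem:length} does not involve $f$. Applied to inscribed polygons, it also proves the theorem of \citet{DDDL} that bounded self-contracted curves in $\R^d$, continuous or not, have finite length.

\begin{thebibliography}{99}

\bibitem[Abdikarimova et~al.(2026)]{Inexact}
A.~Abdikarimova, A.~Mahran, and P.~Richt\'arik.
Convergence guarantees for the broximal point method under perturbations.
Preprint, arXiv:2611.01933, 2026.

\bibitem[Babu et~al.(2026)]{Babu}
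F.~Babu, O.~P. Ferreira, L.~F. Prudente, J.-C. Yao, and X.~Zhao.
Ball-proximal point method on a Hadamard manifolds.
Preprint, arXiv:2605.03815, 2026.

\bibitem[Carmon et~al.(2020)]{Carmon}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian.
Acceleration with a ball optimization oracle.
In \emph{Advances in Neural Information Processing Systems}, volume~33, 2020.

\bibitem[Daniilidis et~al.(2010)]{DLS}
A.~Daniilidis, O.~Ley, and S.~Sabourau.
Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions.
\emph{J. Math. Pures Appl.}, 94:183--199, 2010.

\bibitem[Daniilidis et~al.(2015)]{DDDL}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant.
Rectifiability of self-contracted curves in the Euclidean space and applications.
\emph{J. Geom. Anal.}, 25:1211--1239, 2015.

\bibitem[Daniilidis et~al.(2019)]{DDD}
A.~Daniilidis, R.~Deville, and E.~Durand-Cartagena.
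Metric and geometric relaxations of self-contracted curves.
\emph{J. Optim. Theory Appl.}, 182:81--109, 2019.

\bibitem[Gruntkowska et~al.(2025)]{BPM}
K.~Gruntkowska, H.~Li, A.~Rane, and P.~Richt\'arik.
The ball-proximal (=``broximal'') point method: a new algorithm, convergence theory, and applications.
Preprint, arXiv:2502.02002, 2025.

\bibitem[Longinetti et~al.(2015)]{LMV}
M.~Longinetti, P.~Manselli, and A.~Venturi.
On steepest descent curves for quasi convex families in $\R^n$.
\emph{Math. Nachr.}, 288:420--442, 2015.

\bibitem[Manselli and Pucci(1991)]{MP}
P.~Manselli and C.~Pucci.
Maximum length of steepest descent curves for quasi-convex functions.
\emph{Geom. Dedicata}, 38:211--227, 1991.

\bibitem[Moreau(1962)]{Moreau}
J.-J. Moreau.
D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires.
\emph{C. R. Acad. Sci. Paris}, 255:238--240, 1962.

\bibitem[Richt\'arik and Li(2026)]{RL}
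P.~Richt\'arik and H.~Li.
A sharper theory of ball-proximal optimization: convergence and radius selection.
Preprint, arXiv:2609.35147, 2026.

\bibitem[Rogers and Shephard(1957)]{RS}
C.~A. Rogers and G.~C. Shephard.
The difference body of a convex body.
\emph{Arch. Math.}, 8:220--233, 1957.

\bibitem[Stepanov and Teplitskaya(2017)]{ST}
E.~Stepanov and Y.~Teplitskaya.
Self-contracted curves have finite length.
\emph{J. London Math. Soc.}, 96:455--481, 2017.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{pf:step}

\begin{proof}
Let $y$ be any point with $f(y)<f(u)$; one exists by hypothesis. For $0<s\le1$, convexity gives $f(u+s(y-u))<f(u)$, so this point lies outside the ball:
\[
 \norm{u-x}^2+2s\ip{u-x}{y-u}+s^2\norm{y-u}^2>t^2\ge\norm{u-x}^2.
\]
Letting $s\downarrow0$ shows that $\norm{u-x}=t$ and that $\ip{u-x}{y-u}\ge0$, which means $h(y)\ge t$. Any $z$ with $f(z)\le f(u)$ is a limit of points with value below $f(u)$, namely $z+s(y-z)$ as $s\downarrow0$. This proves \eqref{eq:halfspace}, and \eqref{eq:distance} follows by expanding $\norm{(u-x)-(z-x)}^2$.

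For $0\le\theta<t/h(z)\le1$, the point $x+\theta(z-x)$ has height $\theta h(z)<t$. Hence
\[
 f(u)\overset{\eqref{eq:halfspace}}{<}f(x+\theta(z-x))\le(1-\theta)f(x)+\theta f(z).
\]
Subtract $f(z)$ and let $\theta\uparrow t/h(z)$ to obtain \eqref{eq:value}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{pf:gap}

\begin{proof}
Apply Lemma~\ref{lem:step} to each step $k<K$ with $z=\Proj_{\X}(x^0)$, and write the height of $z$ at that step as $ta_k$, where $a_k\ge1$. Since $x^K\ne z$, summing \eqref{eq:distance} gives $K\le\sum_{k<K}(2a_k-1)<S$. By the inequalities between the geometric, arithmetic, and harmonic means,
\[
 \Bigl(\frac{\Delta_K}{\Delta_0}\Bigr)^{1/K}
 \overset{\eqref{eq:value}}{\le}\prod_{k<K}\Bigl(1-\frac1{a_k}\Bigr)^{1/K}
 \le1-\frac1K\sum_{k<K}\frac1{a_k}
 \le1-\frac K{\sum_{k<K}a_k}
 \le\frac{S-K}{S+K}.
\]
The bound $(1-r)/(1+r)\le e^{-2r}$ for $r=K/S\in(0,1)$ completes \eqref{eq:gap}.

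Now let $K$ be the number in \eqref{eq:accuracy}. If one of the first $K$ steps is terminal, then $\Delta_K=0$. Otherwise $K<S$, so $K$ is the second entry of the minimum, and \eqref{eq:gap} gives $\Delta_K\le\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
If some iterate is a minimizer, the run is eventually constant, so (i) and (ii) hold and (iii) does not arise. Assume therefore that every step is nonterminal, and let $f_\infty=\lim_kf(x^k)\in[-\infty,\infty)$.

\emph{Summable radii.}
Put $T_k=\sum_{j\ge k}t_j$. The trajectory has length $T_0<\infty$, so it converges to some $\bar x$, and $\norm{x^k-\bar x}\le T_k$. Lower semicontinuity gives $f(\bar x)\le f_\infty$. Thus $\bar x\in\dom f$, and Lemma~\ref{lem:step} applies at step $k$ to $z=\bar x$, whose height is at most $T_k$. Since $1-t_k/T_k=T_{k+1}/T_k$, iterating gives
\[
 0\le f(x^k)-f(\bar x)\overset{\eqref{eq:value}}{\le}\frac{T_k}{T_0}\bigl(f(x^0)-f(\bar x)\bigr)\longrightarrow0.
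\]
This is (i).

\emph{Nonsummable radii.}
No point $z$ has $f(z)\le f_\infty$, for otherwise \eqref{eq:budget} would bound all partial sums of the radii. Hence $f_\infty=\inf f$ and the infimum is not attained. So a run without a terminal step is impossible when a minimizer exists, which is (ii). A cluster point $z$ of the iterates would satisfy $f(z)\le f_\infty$ by lower semicontinuity. There is therefore none, so $\norm{x^k}\to\infty$, which completes (iii).

\emph{Converse.}
Given summable radii, take $f=\norm{\cdot}$ and $\norm{x^0}=1+\sum_kt_k$, as in \citet{RL}. The triangle inequality gives $f(x^k)\ge1>\min f$ for all $k$. In particular, the limit in (i) can be nonoptimal.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{pf:round}

\begin{proof}
Consider the convex set
\[
 A=\{y\in\R^d:\ \norm y\le1,\ \ip yv\ge0\text{ for all }v\in V\}.
\]
For $\norm g\le1$ and $p=\Proj_C(g)$, we have
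\begin{equation}\label{eq:split}
 p\in A\qquad\text{and}\qquad p-g\in A.
\end{equation}
Indeed, let $v\in V$. Then $\ip pv\ge0$, because $p\in C$ and $V$ is nonobtuse. The projection inequality $\ip{p-g}{c-p}\ge0$, valid for all $c\in C$, gives $\ip{p-g}v\ge0$ at $c=p+v$, and $\norm p^2+\norm{p-g}^2\le\norm g^2\le1$ at $c=0$.

With $p_i=\Proj_C(e_i)$, formula \eqref{eq:round} says that
\[
 w-a=\sum_{i=1}^d(p_i-\theta_ie_i)\qquad\text{for some }\theta_i\in[0,1).
\]
Each summand lies on the segment from $p_i$ to $p_i-e_i$, and hence in $A$. Both claims follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:length}}\label{pf:length}

\begin{proof}
Delete consecutive repetitions, so that $\ell_k=\norm{z^{k+1}-z^k}>0$. Put $n_k=(z^{k+1}-z^k)/\ell_k$ and $V_k=\{z^m-z^k:k<m\le K\}$. Say that $w\in\R^d$ \emph{covers} step $k$ if $\ip wv\ge\ell_k/2$ for all $v\in V_k$. If $w$ covers steps $k_1<\dots<k_r$, then, with $k_{r+1}=K$,
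\begin{equation}\label{eq:telescope}
 \sum_{i=1}^r\ell_{k_i}\le2\sum_{i=1}^r\ip w{z^{k_{i+1}}-z^{k_i}}
 =2\ip w{z^K-z^{k_1}}\le2\norm w\,\norm{z^K-z^0}.
\end{equation}

For $k<j\le m$, squaring $\norm{z^m-z^j}\le\norm{z^m-z^k}$ gives
\[
 2\ip{z^j-z^k}{z^m-z^k}\ge\norm{z^j-z^k}^2.
\]
Thus $V_k$ is nonobtuse, and the case $j=k+1$ shows that $n_k$ covers step $k$. By Lemma~\ref{lem:round}, so does an integer vector of norm at most $d+1$. There are at most $(2d+3)^d$ such vectors, and summing \eqref{eq:telescope} over them proves the lemma.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:budget}}\label{pf:budget}

\begin{proof}
For $k<m\le K$, we have $f(z)\le f(x^m)\le f(x^{k+1})$. By \eqref{eq:distance}, step $k$ decreases the distances to $x^m$ and to $z$. So $x^0,\dots,x^K$ is self-contracted, and $\norm{x^K-x^0}\le2\norm{x^0-z}$. Step $k$ has length $t_k$, and Lemma~\ref{lem:length} gives \eqref{eq:budget}.

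For a constant radius, $K$ nonterminal steps require $Kt\le2M_dD_0$, by \eqref{eq:budget} with $z=\Proj_{\X}(x^0)$, and $K<D_0^2/t^2$, by Theorem~\ref{thm:gap}. Hence $N_t$ is finite, and $K=N_t-1$ gives the upper bounds in \eqref{eq:count}. The lower bound holds because no step is longer than $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:constant}}\label{pf:constant}

\begin{proof}
Keep the notation of Appendix~\ref{pf:length}, and write $B=\B(0,1)$ and $|\cdot|$ for volume. Fix $k$, and let $A$ be the set of Appendix~\ref{pf:round} for $V=V_k$. By \eqref{eq:split}, $A-A\supset B$, so the convex set $A$ has positive volume. For $g\in B$ and $p=\Proj_C(g)$, convexity and \eqref{eq:split} also give $(A+p)/2\subset A\cap(A+g/2)$. By Fubini's theorem,
\[
 |A|^2=\int_{\R^d}|A\cap(A+y)|\,dy\ge|B/2|\,|A/2|,
 \qquad\text{so}\qquad|A|\ge4^{-d}|B|.
\]
Every vector in the set $n_k+d\cdot A$ covers step $k$. This set lies in $(d+1)B$ and has volume at least $(d/4)^d|B|$. Integrating \eqref{eq:telescope} over $w\in(d+1)B$ therefore yields
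\[
 (d/4)^d|B|\sum_{k<K}\ell_k
 \le2\norm{z^K-z^0}\int_{(d+1)B}\norm w\,dw
 =2d(d+1)^d|B|\,\norm{z^K-z^0}.
\]
Since $(1+1/d)^d\le e$, Lemma~\ref{lem:length} holds with $M_d=2e\,d\,4^d$. The proof of Corollary~\ref{cor:budget} is unchanged.
\end{proof}

\end{document}
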